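# The Least Per-instance Privacy Loss of an Accurate Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, one posterior sample (OPS) at inverse temperature $\gamma$ multiplies the least squares risk by $1+1/\gamma$, and the squared per-instance privacy losses of the participants add up to about $\gamma d$. We ask whether an equally accurate algorithm can leak less, and answer with exact constants for losses measured in KL divergence. The untempered posterior sample is exactly optimal in finite samples, for every design with leverages below one. Under Gaussian design, tempered OPS is asymptotically optimal whenever $1\ll\gamma\ll n$, even if $d$ is proportional to $n$. In any regular parametric model, with losses of order $n^{-1/2}$, every algorithm is asymptotically dominated, person by person, by a Gaussian output perturbation. The best estimator therefore depends on which moment of the loss is controlled. In regression it is support vector regression for the population mean, least squares for the second moment, and Huber regression for the maximum. The last case gives the exact local minimax risk under Gaussian differential privacy in this regime.

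## 1 Introduction

Per-instance differential privacy (pDP) assigns a separate privacy loss to each pair of a data set and an individual (Wang, 2017). An algorithm then has a distribution of losses, which can be summarized by its moments. Wang computed these losses for output perturbation and for the OPS algorithm of Dimitrakakis et al. (2014) and Wang et al. (2015). In linear regression he found that the mean squared loss of OPS is $\tilde O(\gamma d/n)$, regardless of the condition number.

These are upper bounds for particular algorithms. A designer judged by such an average has many other options. She can reshape the noise, let it depend on the data, introduce bias, or move the burden from some people to others. This leads to the question:

> *Among all algorithms of a given accuracy, which has the smallest per-instance privacy losses?*

The answer lies in the constants, since the natural candidates have the same rate. We give three results.

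1. **Posterior sampling is optimal for the second moment.** At $\gamma=1$, no algorithm with the same prediction risk has a smaller total squared loss than OPS, namely $-\sum_i\log(1-\mu_i)$, where $\mu_i$ are the leverage scores. Tempered OPS is asymptotically optimal (Theorems 6 and 7).
2. **Output perturbation is universal.** In a regular model, an algorithm with losses of order $n^{-1/2}$ can be replaced by a linear statistic plus Gaussian noise. Asymptotically the risk does not increase, and neither does any individual's root mean square loss (Theorem 4).
3. **Each moment has its own optimal estimator.** We identify it for regression with normalized features (Theorem 8). At the budget $\sqrt{d/n}$, the best efficiency is 66% when the budget applies to the population mean, 50% for the root mean square, and 34% for the maximum.

The constants concern the KL version of pDP. The lower bounds also apply to pure, concentrated and Gaussian privacy, but we do not find the sharp constant for a single fixed pair $(\epsilon,\delta)$.

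### 1.1 Symbols and notations

A data set $Z$ is a multiset of records. We write $[Z,z]$ for $Z$ with $z$ added and $Z_{-i}$ for $Z$ with its $i$th record removed. An algorithm $\mathcal A$ outputs $\tilde\theta\sim\mathcal A(Z)$. It may know the nominal sample size $n$, and its accuracy is judged only on data sets of that size. We write $\|v\|_A^2=v^TAv$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. In regression the noise variance is known and equal to one.

### 1.2 Related work

**Average privacy and Gibbs distributions.** Averages of KL privacy losses were studied by Wang et al. (2016) and Feldman and Steinke (2018). Gibbs distributions are known to minimize the mutual information with the whole data set at a given distortion (Mir, 2012). Our objective is instead a sum of $n$ leave-one-out divergences. Proposition 3 applies a familiar idea from variational information bounds and log-loss source coding (Barber and Agakov, 2003; Courtade and Weissman, 2014).

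**Lower bounds for private estimation.** Smith (2008) showed that privacy is compatible with first-order efficiency when the added noise is negligible. Fingerprinting and score attacks determine the cost of privacy up to constant or logarithmic factors (Bun et al., 2014; Cai et al., 2021, 2023). Our test statistic for random design is a studentized leave-one-out score attack. McMillan et al. (2022) give instance-optimal rates. Nikolov and Tang (2024) show that Gaussian noise is nearly optimal for unbiased mean estimation, and like them we bound a change in the mean by a divergence and a variance. Exact constants are known in the local model (Steinberger, 2023) and for particular algorithms in proportional dimension (Dwork et al., 2024). To our knowledge, the constants below are new.

**Robust statistics.** Privacy has long been linked to bounded influence and clipping (Chaudhuri and Hsu, 2012; Canonne et al., 2019; Avella-Medina, 2021). For the maximum loss, our variational problem is the classical one of Hampel et al. (1986) and Rieder (1994). What we add is that its value bounds every private algorithm, with no loss in the constant.

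## 2 Per-instance KL privacy

**Definition 1.** The loss of $\mathcal A$ at $(Z,z)$ is
$$\epsilon(Z,z)=\sqrt{2\,\mathrm{KL}\big(\mathcal A([Z,z])\,\|\,\mathcal A(Z)\big)}.$$
For a member of $Z$ we write $\epsilon_i=\epsilon(Z_{-i},z_i)$.

If $\mathcal A$ adds $\mathcal N(0,\Gamma)$ noise to a statistic, then $\epsilon(Z,z)$ is the per-instance sensitivity in the norm $\|\cdot\|_{\Gamma^{-1}}$. Post-processing cannot increase $\epsilon$. Each of pure $\epsilon_0$-pDP, $(\epsilon_0^2/2)$-zCDP and $\epsilon_0$-Gaussian DP implies $\epsilon\le\epsilon_0$ (Bun and Steinke, 2016; Dong et al., 2022). Adjacency always means adding or removing a record.

### 2.1 Basic properties

**Lemma 2 (Test functions).** Let $Z$ be random and $\tilde\theta\sim\mathcal A(Z)$. Suppose that $\mathbb E[e^{f(\vartheta,Z)}\mid Z_{-i}]\le1$ for every fixed $\vartheta$. Then $\tfrac12\mathbb E\epsilon_i^2\ge\mathbb Ef(\tilde\theta,Z)$.

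*Proof.* Let $\mathbb P$ be the law of $(\tilde\theta,Z)$, and let $\mathbb Q$ be its law when $\tilde\theta\sim\mathcal A(Z_{-i})$. Then $\frac12\mathbb E\epsilon_i^2=\mathrm{KL}(\mathbb P\|\mathbb Q)$. The Donsker–Varadhan inequality bounds this below by $\mathbb E_{\mathbb P}f-\log\mathbb E_{\mathbb Q}e^f$. ∎

**Proposition 3 (Optimality of the posterior).** Draw $\theta$ from any prior, and then draw the records i.i.d. from $p_\theta$. Every algorithm satisfies, for every $i$,
$$\tfrac12\mathbb E\epsilon_i^2\ \ge\ \mathbb E\log\frac{p_{\tilde\theta}(z_i)}{p(z_i\mid Z_{-i})}.$$
Posterior sampling attains equality for all $i$ simultaneously.

*Proof.* The logarithm is a valid test function. By Bayes' rule, it is also the log-likelihood ratio between the posteriors given $Z$ and $Z_{-i}$. ∎

Thus an algorithm that fits a person's record as well as a posterior sample does, in expected log-likelihood, leaks at least as much about that person.

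## 3 The best per-instance losses in smooth estimation problems

Let $\{P_\theta\}$ be indexed by an open subset of $\mathbb R^d$, with $d$ fixed. We assume:

- **A.1.** The map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$, with derivative $\frac12s_\theta\sqrt{p_\theta}$.
- **A.2.** At the point $\theta_0$ of interest, the Fisher information $J$ is nonsingular.

A subscript $0$ refers to $\theta_0$. Call $(\psi,\Gamma)$ *admissible* if $\psi$ is a bounded $\mathbb R^d$-valued function, $\mathbb E_0[\psi s_0^T]=I$, and $\Gamma\succ0$. Such a pair defines the output perturbation algorithm
$$\tilde\theta=\theta_0+\frac1n\sum_{z\in Z}\psi(z)-\mathbb E_0\psi+\mathcal N(0,\Gamma/n).\tag{1}$$
Its loss is exactly $\epsilon(Z,z)=\|\psi(z)\|_{\Gamma^{-1}}/\sqrt n$.

To compare (1) with an arbitrary algorithm, fix $c>0$ and set $\Theta_n=\{\theta:\|\theta-\theta_0\|\le c/\sqrt n\}$. Define the local risk and the root mean square loss of individual $z$ by
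$$R_n=\sup_{\theta\in\Theta_n}n\,\mathbb E_\theta\|\tilde\theta-\theta\|^2,\qquad
\bar\epsilon_\theta(z)=\big(\mathbb E_{Z\sim P_\theta^{n-1}}\epsilon(Z,z)^2\big)^{1/2}.$$
The budgets that we consider are
$$M_1=\mathbb E_{z\sim P_0}\sup_{\theta\in\Theta_n}\bar\epsilon_\theta(z),\qquad
M_k=\sup_{\theta\in\Theta_n}\|\epsilon(Z,z)\|_{L^k(P_\theta^n)}\quad(2\le k\le\infty).$$
For finite $k\ge2$, this is the KL version of Wang's moment pDP. The budget $M_1$ is the population mean of each person's root mean square loss.

**Theorem 4 (Universality of output perturbation).** Take any sequence of algorithms with $\limsup R_n\le R$ and with $\sqrt nM_k$ bounded for one of these $k$. Suppose that $\zeta=\pi\sqrt{dR}/c<1$. For all large $n$ there is an admissible pair $(\psi_n,\Gamma_n)$ such that:

1. $\|\psi_n(z)\|_{\Gamma_n^{-1}}\le\sqrt n\,\sup_{\theta\in\Theta_n}\bar\epsilon_\theta(z)$ for every $z$;
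2. the $L^k(P_0)$ norm of $\|\psi_n\|_{\Gamma_n^{-1}}$ is at most $(1+o(1))\sqrt nM_k$;
3. $\limsup\operatorname{tr}(\operatorname{Cov}_0\psi_n+\Gamma_n)\le R/(1-\zeta)^2$.

The algorithm may be biased and nonlinear, and its noise may be non-Gaussian and data-dependent. The proof, like those of Section 4, is in Appendix A.

**Corollary 5 (Exact local minimax risk).** Consider sequences of algorithms with $\limsup\sqrt nM_k\le\beta$ for every $c$. The infimum of $\lim_{c\to\infty}\liminf_nR_n$ over these sequences is
$$V_k(\beta)=\inf\Big\{\operatorname{tr}(\operatorname{Cov}_0\psi+\Gamma):\ (\psi,\Gamma)\text{ admissible},\ \big\|\,\|\psi\|_{\Gamma^{-1}}\big\|_k\le\beta\Big\}.$$
In particular,
$$V_2(\beta)=\operatorname{tr}J^{-1}+(\operatorname{tr}J^{-1/2})^2/\beta^2.$$

*Proof.* For the lower bound, apply Theorem 4 along a subsequence, enlarge $\Gamma_n$ by a factor $1+o(1)$, and let $c\to\infty$. For the upper bound use (1). Its risk tends to $\operatorname{tr}(\operatorname{Cov}_0\psi+\Gamma)$, because $\mathbb E_\theta\psi-\mathbb E_0\psi=\theta-\theta_0+o(n^{-1/2})$. If $k=\infty$, first set $\psi=0$ on the null set where the constraint fails.

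For $k=2$, admissibility gives $\operatorname{Cov}_0\psi\succeq J^{-1}$. Hence $\beta^2\ge\operatorname{tr}(\Gamma^{-1}J^{-1})\ge(\operatorname{tr}J^{-1/2})^2/\operatorname{tr}\Gamma$. Equality is approached by taking $\Gamma\propto J^{-1/2}$ and letting $\psi$ be renormalized truncations of $J^{-1}s_0$. ∎

Wang (2017) compares noise covariances proportional to $I$, $J^{-1}$ and $J^{-2}$. By a linear change of parameter, $J^{-1}$ is optimal for the second moment when error is measured in the Fisher metric. For Euclidean error, the optimum is a fourth choice, $J^{-1/2}$.

## 4 Case study: the most private estimators in linear regression

Let $y_i=x_i^T\theta+\xi_i$ with independent standard normal noise. Write $H=X^TX$, $\mu_i=x_i^TH^{-1}x_i$, and $\hat\theta$ for least squares. The algorithm $\mathrm{OPS}_\gamma$ samples from $\mathcal N(\hat\theta,H^{-1}/\gamma)$. Define the total squared loss
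$$\mathcal T(\mathcal A)=\sup_{\theta\in\mathbb R^d}\mathbb E_\theta\sum_{i=1}^n\epsilon_i^2.$$
For $\mathrm{OPS}_\gamma$, the formula for the divergence between two Gaussians gives
$$\epsilon_i^2=\gamma\mu_i(1-\mu_i)(y_i-x_i^T\hat\theta_{-i})^2-\mu_i-\log(1-\mu_i).$$
The leave-one-out residual has variance $1/(1-\mu_i)$, and $\sum_i\mu_i=d$. So for fixed $X$,
$$\mathcal T(\mathrm{OPS}_\gamma)=(\gamma-1)d-\sum_i\log(1-\mu_i).\tag{2}$$

### 4.1 Optimality of OPS

**Theorem 6 (Fixed design, finite sample).** Let $X$ have full column rank, with all $\mu_i<1$, and let $\gamma>0$. Put $b_i=1+(\gamma-1)\mu_i$ and $\bar b=\frac1n\sum_ib_i$. If $\sup_\theta\mathbb E_\theta\|X(\tilde\theta-\theta)\|^2\le(1+1/\gamma)d$, then
$$\mathcal T(\mathcal A)\ \ge\ \sum_{i=1}^n\log\frac{b_i^2}{\bar b\,(1-\mu_i)}.\tag{3}$$
This has three consequences.

1. **Untempered posterior.** For $\gamma=1$, OPS attains (3) exactly.
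2. **Tempered posterior.** For $\gamma\ge1$, we have $\mathcal T(\mathcal A)\ge\big(1-(\gamma-1)\max_i\mu_i\big)\,\mathcal T(\mathrm{OPS}_\gamma)$.
3. **Equal leverages.** If all $\mu_i=d/n$, the least possible total is exactly $n\log\big(1+\frac{\gamma d}{n-d}\big)$, for every $\gamma$.

The competing algorithm may know $X$ in advance, whereas OPS does not need to.

Part 2 is sharp when the individual losses are small. When the features are random and must also be protected, OPS remains optimal at much larger losses.

**Theorem 7 (Random design, efficient estimators).** Let $x_i\sim\mathcal N(0,I_d)$ be independent. Suppose that $n\to\infty$, $\limsup d/n<1$, $\gamma\to\infty$ and $\gamma/n\to0$. If
$$\sup_\theta\mathbb E_\theta\|\tilde\theta-\theta\|^2\le\Big(1+\frac1\gamma\Big)\frac d{n-d-1},$$
then $\mathcal T(\mathcal A)\ge(1-o(1))\gamma d$. The algorithm $\mathrm{OPS}_\gamma$ has exactly this risk, and its total is $(1+o(1))\gamma d$.

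By a change of basis, the theorem holds for any nonsingular feature covariance, with out-of-sample prediction error as the risk. The mean squared loss $\gamma d/n$ only needs to be $o(d)$. In growing dimension, the theorem therefore covers constant privacy loss and identifies the constant in Wang's efficiency factor: at root mean square loss $\epsilon$, the best factor is $1+(1+o(1))\,d/(n\epsilon^2)$.

### 4.2 Other moments and worst-case privacy

Return to fixed $d$. Assume that the features are i.i.d. with $\mathbb Ex=0$, $\mathbb Exx^T=I$ and $\|x\|^2=d$. Define the *efficiency* of a sequence of algorithms as $d/\lim_c\liminf_nR_n$.

Let $k'$ be the conjugate exponent of $k$. Split a standard normal variable as $\xi=u(\xi)+v(\xi)$ in the following way, where $[\xi]_t$ is $\xi$ clipped to $[-t,t]$:

- for $k=1$, take $v=[\xi]_t$;
- for $2\le k<\infty$, take $v=t\,|u|^{k-1}\operatorname{sign}u$;
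- for $k=\infty$, take $u=[\xi]_t$.

Choose $t>0$ so that $\|u\|_k=\gamma\|v\|_{k'}$. This is possible because the ratio of the two norms varies continuously over $(0,\infty)$.

**Theorem 8 (The optimal estimator for each moment).** Under the budget $M_k\le(1+o(1))\sqrt{\gamma d/n}$, the largest efficiency is $\mathbb E[\xi u(\xi)]$. A noisy one-step M-estimator with score $x\,u(y-x^T\theta)$ attains it at every $\theta_0$ simultaneously. For $k=\infty$ and large $n$, this estimator satisfies $\sqrt{\gamma d/n}$-Gaussian DP on all inputs.

| Budget | Optimal loss function | Best efficiency | Relative excess risk as $\gamma\to\infty$ |
|---|---|---|---|
| $M_1$ | squared $t$-insensitive (support vector) | $\mathbb P(\lvert\xi\rvert>t)$, where $\gamma t=\mathbb E(\lvert\xi\rvert-t)_+$ | $2/(\pi\gamma)$ |
| $M_2$ | least squares | $\gamma/(1+\gamma)$ | $1/\gamma$ |
| $M_\infty$, zCDP, Gaussian DP | Huber | $\mathbb P(\lvert\xi\rvert\le t)$, where $t=\gamma\,\mathbb E(\lvert\xi\rvert-t)_+$ | $2\log\gamma/\gamma$ |

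**Mean versus maximum.** Under worst-case privacy, the best efficiency equals the fraction of people whose residual is not clipped. Under the mean budget, it equals the fraction of support vectors, and everyone else has loss $o(n^{-1/2})$. Minimizing the mean thus puts the whole burden on the people whom the model predicts worst. At $\gamma=1$ both thresholds are $t\approx0.436$, which gives the percentages in the introduction.

## 5 Concluding discussion

We have found the smallest per-instance privacy losses compatible with a given accuracy. Posterior sampling is optimal for the second moment, and at $\gamma=1$ its optimality is an exact finite-sample statement. Other summaries of the loss select other estimators, and the choice determines who bears the loss.

Two cases remain open. The first is the exact optimum for out-of-sample risk when $\gamma$ and $d/n$ are both constant. The second is the joint first moment $\mathbb E_{Z,z}\,\epsilon(Z,z)$. Unlike $M_1$, this budget can reward concentrating the loss on rare data sets, and our argument does not cover it.

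## A Proofs of technical results

### Proof of Theorem 4

Let $U$ be the projection of $\sqrt n(\tilde\theta-\theta_0)$ onto the ball of radius $c$. Projection increases neither the privacy losses nor the risk on $\Theta_n$. Let $m(Z)$ and $V(Z)$ be the mean and covariance of $U$ on input $Z$.

For $\|h\|\le c$, put $\theta=\theta_0+h/\sqrt n$, draw $Z\sim P_\theta^{n-1}$, and define
$$\psi_h(z)=\sqrt n\,\mathbb E_Z[m([Z,z])-m(Z)],\qquad\Gamma_h=\mathbb E_ZV(Z),\qquad e_h(z)=\sqrt n\,\bar\epsilon_\theta(z).$$
All estimates below are uniform in $h$. The squared Hellinger distance between $P_\theta$ and $P_0$ is $O(1/n)$. By the budget assumption, $e_h$ is therefore bounded in probability under both measures.

**Privacy bounds the influence.** Let $a$ be a unit vector. Apply Lemma 9 to $a^TU$ with $Q=\mathcal A(Z)$, and average over $Z$ using Cauchy–Schwarz:
$$|a^T\psi_h(z)|\le e_h(z)\sqrt{a^T\Gamma_ha}+c\,e_h(z)^2/\sqrt n.\tag{4}$$

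**Decomposing the risk.** Let $Z'=[Z,z]\sim P_\theta^n$ and $B(h)=\mathbb Em(Z')-h$. Then
$$R_n\ge\|B(h)\|^2+\operatorname{tr}\operatorname{Cov}m(Z')+\operatorname{tr}\mathbb EV(Z').$$
The centered projections of $m(Z')$ onto the $n$ individual records are orthogonal. Hence the middle term is at least $\operatorname{tr}\operatorname{Cov}_\theta\psi_h$.

By Pinsker's inequality, the expected total variation distance between $\mathcal A(Z')$ and $\mathcal A(Z)$ is at most $\mathbb E_\theta\min(1,e_h/\sqrt n)=o(1)$. Since $U$ is bounded, the last term is $\operatorname{tr}\Gamma_h+o(1)$. Thus
$$\operatorname{tr}(\operatorname{Cov}_\theta\psi_h+\Gamma_h)\le R+o(1).\tag{5}$$
By (4), $\psi_h$ is $O(1)$ on a set of probability at least $1/2$. Together with (5), this gives $\mathbb E_\theta\|\psi_h\|^2=O(1)$.

**Averaging out the bias.** Assumption A.1 permits differentiation of expectations of bounded statistics. Since $m$ is symmetric and scores have mean zero,
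$$I+\nabla B(h)=\mathbb E_\theta[\psi_hs_\theta^T].$$
We now integrate as in the van Trees inequality (Gill and Levit, 1995). Let $w$ be the product of $d$ densities $\ell^{-1}\cos^2(\pi h_j/2\ell)$ on $[-\ell,\ell]$, where $\ell=c/\sqrt d$. Its Fisher information is $(\pi^2d/c^2)I$. Integration by parts and Cauchy–Schwarz give
$$\Big\|\int\mathbb E_\theta[\psi_hs_\theta^T]\,w(h)\,dh-I\Big\|_{\rm op}=\Big\|\int B\,\nabla w^T\,dh\Big\|_{\rm op}\le\zeta+o(1).\tag{6}$$

**Moving to $P_0$.** Define
$$G_h=\{z:\ e_h(z)\le n^{1/4},\ \ p_\theta(z)\ge(1-n^{-1/4})p_0(z)>0\},\qquad\psi_h'=\psi_h1_{G_h}.$$
The Hellinger bound and the tightness of $e_h$ imply $P_0(G_h^c)=o(1)$. Centering at the bounded vector $\mathbb E_\theta\psi_h$, we obtain
$$\operatorname{tr}\operatorname{Cov}_0\psi_h'\le\frac{\operatorname{tr}\operatorname{Cov}_\theta\psi_h}{1-n^{-1/4}}+o(1).\tag{7}$$
The function $\omega_h=1_{G_h}\sqrt{p_0/p_\theta}$ is bounded and tends to one in $P_0$-probability. By A.1, $\omega_hs_0\sqrt{p_0}-s_\theta\sqrt{p_\theta}\to0$ in $L^2$. Taking its inner product with $\psi_h\sqrt{p_\theta}$ gives
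$$\mathbb E_0[\psi_h's_0^T]=\mathbb E_\theta[\psi_hs_\theta^T]+o(1).\tag{8}$$

**The dominating pair.** Put $\Gamma_h'=\Gamma_h+3c^2n^{-1/4}I$. Since $a^T\Gamma_ha\le c^2$, inequality (4) yields $|a^T\psi_h'|\le e_h1_{G_h}\sqrt{a^T\Gamma_h'a}$. Let $\bar\psi$ and $\bar\Gamma$ be the $w$-averages of $\psi_h'$ and $\Gamma_h'$. Cauchy–Schwarz, followed by a supremum over $a$, gives
$$\|\bar\psi(z)\|_{\bar\Gamma^{-1}}^2\le\int e_h(z)^2\,1_{G_h}(z)\,w(h)\,dh.\tag{9}$$
By (6) and (8), the matrix $K=\mathbb E_0[\bar\psi s_0^T]$ satisfies $\|K-I\|_{\rm op}\le\zeta+o(1)$. Set
$$\psi_n=K^{-1}\bar\psi,\qquad\Gamma_n=K^{-1}\bar\Gamma K^{-T}.$$
This pair is admissible, and the transformation preserves the left side of (9).

Part 1 follows from (9) and implies part 2 for $k=1$. For $k\ge2$, take the $L^{k/2}(P_0)$ norm in (9). Part 2 then follows from Minkowski's inequality, the bound $p_0\le(1+o(1))p_\theta$ on $G_h$, and $\|e_h\|_{L^k(P_\theta)}\le\sqrt nM_k$. Part 3 follows from (5), (7), convexity of the variance, and the bound on $K$. ∎

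### Proof of Theorem 6

Draw $\theta\sim\mathcal N(0,I/\lambda)$ and use the ridge quantities of Lemma 10, including in the definition of $b_i$. We will let $\lambda\downarrow0$. Put $\eta=\tilde\theta-\hat\theta$. The Bayes risk equals $\mathbb E\|X\eta\|^2+\sum_i\mu_i$, so $\mathbb E\|X\eta\|^2\le d/\gamma+o(1)$.

By Lemma 10,
$$v_i:=r_i-\gamma x_i^T\eta=b_i(y_i-x_i^T\hat\theta_{-i})-\gamma x_i^T(\tilde\theta-\hat\theta_{-i}).$$
For fixed $(\tilde\theta,Z_{-i})$, this is affine in $y_i$ with slope $b_i>0$. Therefore $b_i(2\pi\bar b)^{-1/2}e^{-v_i^2/(2\bar b)}$ is a probability density in $y_i$. Apply Lemma 2 to the logarithm of its ratio to the predictive density of $y_i$:
$$\mathbb E\epsilon_i^2\ge\log\frac{b_i^2}{\bar b(1-\mu_i)}+1-\frac{\mathbb Ev_i^2}{\bar b}.\tag{10}$$
Since $\mathbb E\|X^Tr\|^2\le\lambda d$ and $\mathbb E\|\eta\|^2$ is bounded, the cross term in $\|r-\gamma X\eta\|^2$ has vanishing expectation. Hence
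$$\sum_i\mathbb Ev_i^2\le(n-d)+\gamma d+o(1)=n\bar b+o(1).$$
Summing (10) and letting $\lambda\downarrow0$ proves (3).

Part 1 follows from (2). For part 2, use $n\log\bar b\le(\gamma-1)d=\sum_i(b_i-1)$. The difference between (2) and the right side of (3) is then at most
$$2\sum_i(b_i-1-\log b_i)\le(\gamma-1)^2\sum_i\mu_i^2\le(\gamma-1)\max_i\mu_i\cdot\mathcal T(\mathrm{OPS}_\gamma).$$
For part 3, run $\mathrm{OPS}_\gamma$ on $Z$, and on $Z_{-i}$ sample from
$$\mathcal N\Big(\hat\theta_{-i},\ \frac{H^{-1}}\gamma+\frac{H^{-1}x_ix_i^TH^{-1}}{1-\mu_i}\Big).$$
The added covariance is that of $\hat\theta-\hat\theta_{-i}$. Thus $\mathbb E\epsilon_i^2=\log\big(1+\gamma\mu_i/(1-\mu_i)\big)$, which attains (3) when the leverages are equal. ∎

### Proof of Theorem 7

We use two standard facts. First, $\mathbb E\operatorname{tr}(X^TX)^{-1}=d/(n-d-1)$. Second, each unregularized leverage $\mu_i^0$ has the law $\mathrm{Beta}(d/2,(n-d)/2)$. The first fact gives the risk of OPS. The second gives $\mathbb E[\mu_i^0/(1-\mu_i^0)]=d/(n-d-2)$, so its total is $\gamma d+O(d)$ by (2).

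**The test function.** For the lower bound, use the prior and notation of Lemma 10. For each $n$, take $\lambda$ so small that all terms vanishing with $\lambda$ are negligible. With $\eta=\tilde\theta-\hat\theta$, the Bayes risk decomposition gives
$$\mathbb E\|\eta\|^2\le(1+o(1))\nu,\qquad\nu=\frac d{\gamma(n-d-1)}\to0.$$
Let $g_i=r_i/\sqrt{1-\mu_i}$. Given $Z_{-i}$, the variables $x_i$ and $g_i$ are independent and standard normal. Put
$$W_i=\tilde\theta-\hat\theta_{-i}=\eta+\Delta_i,\qquad\Delta_i=\frac{H^{-1}x_ig_i}{\sqrt{1-\mu_i}},\qquad f_i=a\,g_ix_i^TW_i-\frac{a^2}2g_i^2\|W_i\|^2,$$
where $a>0$ will be chosen later. Integrating over $x_i$ with $g_i$ fixed shows that $f_i$ is a valid test function. So is $\max(f_i,-n)-e^{-n}$.

Fix $\tau>0$ and a sufficiently small constant $c_0>0$. Define
$$E_0=\{\max_i\mu_i^0\le1-c_0\},\qquad E=E_0\cap\{\|g\|^2\le(1+\tau)n\}.$$
Chi-square tail bounds give $\mathbb P(E_0^c)\le e^{-\Omega(n)}$. Given $X\in E_0$, the vector $g$ is centered Gaussian. Its covariance has trace $n$ and operator norm at most $1/c_0$, because $\mu_i\le\mu_i^0$. Gaussian concentration then gives $\mathbb P(E^c)\le e^{-\Omega(n)}$.

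Since $\max(f_i,-n)\ge f_i1_E-n1_{E^c}$, Lemma 2 yields
$$\mathcal T(\mathcal A)\ge2aL-a^2Q-o(1),\tag{11}$$
where the error does not depend on $a$, and
$$L=\mathbb E\Big[1_E\sum_ig_ix_i^TW_i\Big],\qquad Q=\mathbb E\Big[1_E\sum_ig_i^2\|W_i\|^2\Big].$$

**The linear term.** We have
$$\sum_ig_ix_i^TW_i=g^TX\eta+\sum_i\frac{\mu_ig_i^2}{\sqrt{1-\mu_i}}.$$
The function $\mu/\sqrt{1-\mu}$ is convex, and $\sum_i\mu_i^0=d$. So the second sum contributes at least $(1-o(1))d/\sqrt{1-d/n}$ to $L$. Here we first take expectations on $E_0$. Discarding $E_0\setminus E$ then costs $O(n\sqrt{\mathbb P(E^c)})$.

On $E_0$, $g_i-r_i$ equals $r_i$ times an $X$-measurable factor of size $O(\mu_i)$. As $\operatorname{Cov}(r\mid X)\preceq I$,
$$\mathbb E[1_{E_0}\|X^Tg\|^2]\le2\lambda d+O(1)\sum_i\mathbb E[\mu_i^0\|x_i\|^2]=O(d^2).$$
The last step uses Cauchy–Schwarz and $\mathbb E(\mu_i^0)^2=O(d^2/n^2)$. Hence $g^TX\eta$ contributes $O(d\sqrt\nu)=o(d)$, and
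$$L\ge(1-o(1))\frac d{\sqrt{1-d/n}}.$$

**The quadratic term.** Since $\mathbb E[g_i^4\mid X]=3$,
$$\mathbb E\Big[1_{E_0}\sum_ig_i^2\|\Delta_i\|^2\Big]\le\frac3{c_0}\mathbb E\operatorname{tr}H^{-1}=O(d/n).$$
This is $o(n\nu)$ because $\gamma=o(n)$. Using $\|W_i\|^2\le(1+\tau)\|\eta\|^2+(1+1/\tau)\|\Delta_i\|^2$, we get $Q\le((1+\tau)^2+o(1))n\nu$.

Optimizing $a$ in (11) now gives $\mathcal T(\mathcal A)\ge(1-o(1))\gamma d/(1+\tau)^2$. Let $\tau\downarrow0$. ∎

### Proof of Theorem 8

**A scalar problem.** Consider minimizing
$$F(\varphi)=\|\varphi\|_2^2+\|\varphi\|_k^2/\gamma\quad\text{subject to}\quad\mathbb E[\xi\varphi(\xi)]=1.$$
By Hölder and Cauchy–Schwarz,
$$1=\mathbb E[\varphi(u+v)]\le\|\varphi\|_2\|u\|_2+\|\varphi\|_k\|u\|_k/\gamma\le\sqrt{F(\varphi)F(u)}.$$
Our choice of $(u,v)$ gives equality in Hölder's inequality for $\mathbb E[uv]$, so $F(u)=\mathbb E[\xi u]$. The minimum is therefore $1/\mathbb E[\xi u]$, attained at $\varphi_*=u/\mathbb E[\xi u]$.

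The score of the model is $x\xi$. By Corollary 5, the lower bound follows if every admissible pair with $\|\,\|\psi\|_{\Gamma^{-1}}\|_k\le\sqrt{\gamma d}$ satisfies
$$\operatorname{tr}(\operatorname{Cov}\psi+\Gamma)\ge d\min F.\tag{12}$$

**Proof of (12) for $k\ge2$.** Set $\varphi(\xi)=\mathbb E[x^T\psi\mid\xi]/d$. Then $\mathbb E[\xi\varphi]=1$. Centering $\psi$ does not change $\varphi$, so $d\|\varphi\|_2^2\le\operatorname{tr}\operatorname{Cov}\psi$. Also, since $\mathbb E\|x\|_\Gamma^2=\operatorname{tr}\Gamma$,
$$d\,|\varphi(\xi)|\le\sqrt{\operatorname{tr}\Gamma}\ \big(\mathbb E[\|\psi\|_{\Gamma^{-1}}^2\mid\xi]\big)^{1/2}.$$
Taking $L^k$ norms and using Jensen's inequality gives $\operatorname{tr}\Gamma\ge d\|\varphi\|_k^2/\gamma$. This proves (12).

**Proof of (12) for $k=1$.** Write $\rho(b)$ for $\min F$ when $\gamma=b^2$. We first show that $\rho$ is decreasing and convex.

Let $P=\mathbb P(|\xi|>t)$ and $m=\mathbb E(|\xi|-t)_+$, and let $f$ be the density of $|\xi|$ at $t$. Then $\rho=1/P$, $b^2=m/t$ and $m+tP=f$. Differentiating in $t$ gives
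$$\rho'(b)=-2t^{3/2}m^{1/2}/P^2.$$
The density of $|\xi|$ is decreasing, so $m\ge P^2/(2f)$. Consequently,
$$\frac{d}{dt}\log|\rho'|=\frac3{2t}-\frac P{2m}+\frac{2f}P>0.$$
Since $b$ decreases with $t$, the function $\rho$ is convex.

Now rotate coordinates so that $\Gamma$ is diagonal. Set $\varphi_j(\xi)=\mathbb E[x_j\psi_j\mid\xi]$ and $b_j=\|\varphi_j\|_1/\sqrt{\Gamma_{jj}}$. We have $\mathbb E[\xi\varphi_j]=1$ and $\|\varphi_j\|_2^2\le\operatorname{Var}\psi_j$. Hence $\operatorname{Var}\psi_j+\Gamma_{jj}\ge\rho(b_j)$. Moreover,
$$\sum_jb_j\le\mathbb E\big[\|x\|\,\|\psi\|_{\Gamma^{-1}}\big]\le d\sqrt\gamma.$$
Convexity and monotonicity give $\sum_j\rho(b_j)\ge d\rho(\sqrt\gamma)$, which is (12).

**The algorithm.** Assign each record independently to a pilot set with probability $q=n^{-1/10}$. Compute
$$\theta^{(0)}=\frac1{qn}\sum_{\rm pilot}x_i[y_i]_{\log n}+\mathcal N(0,n^{-7/10}I),$$
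and release
$$\tilde\theta=\theta^{(0)}+\frac1{(1-q)n}\Big[\sum_{\rm rest}x_i\,\varphi_*(y_i-x_i^T\theta^{(0)})+\mathcal N\Big(0,\frac{n\|\varphi_*\|_k^2}\gamma I\Big)\Big].$$
Let $D=\theta-\theta^{(0)}$. For bounded $\theta$, the clipping bias is $o(1/n)$. Bernstein's inequality then shows that every fixed $L^p$ norm of $D$ is $O(n^{-0.35})$.

**Risk.** The function $\varphi_*$ is odd and Lipschitz, with $\mathbb E\varphi_*'=\mathbb E[\xi\varphi_*]=1$. Gaussian smoothing makes $s\mapsto\mathbb E\varphi_*(\xi+s)$ twice differentiable, with bounded second derivative. Conditional on the pilot,
$$\mathbb E[x\,\varphi_*(\xi+x^TD)]=D+O(\|D\|^2).$$
The number of remaining records has relative fluctuation $O(n^{-1/2})$. So the conditional bias of $\tilde\theta$ is $o(n^{-1/2})$ in $L^2$. The sampling variance and the added noise give $n\mathbb E\|\tilde\theta-\theta\|^2\to dF(\varphi_*)$, uniformly on bounded sets.

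**Privacy.** Condition on the assignment of records. A pilot record has loss $O(n^{-0.55}\log n)$, by post-processing. Given $\theta^{(0)}$, any other record causes a Gaussian shift of standardized length
$$\sqrt{\gamma d/n}\ \,|\varphi_*(y-x^T\theta^{(0)})|\,/\,\|\varphi_*\|_k.$$
By joint convexity of KL,
$$n\,\epsilon(Z,z)^2\le o(1)+\frac{\gamma d}{\|\varphi_*\|_k^2}\,\mathbb E\big[\varphi_*(y-x^T\theta^{(0)})^2\mid Z,z\big],$$
where the pilot is computed from $Z$. For finite $k$, the Lipschitz property and the moment bounds on $D$ give the budget. For $k=\infty$ and large $n$, every shift has length at most $\sqrt{\gamma d/n}$, on every input. Gaussian DP is preserved by post-processing and by mixtures with common weights, which completes the proof. ∎

## B Technical lemmas

**Lemma 9 (Change of mean).** If $|Y|\le c$ and $\mathrm{KL}(P\|Q)=\epsilon^2/2$, then
$$|\mathbb E_PY-\mathbb E_QY|\le\epsilon\sqrt{\operatorname{Var}_QY}+c\,\epsilon^2/3.$$

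*Proof.* For $0<a<3/(2c)$, Bernstein's bound gives
$$\log\mathbb E_Qe^{\pm a(Y-\mathbb E_QY)}\le\frac{a^2\operatorname{Var}_QY}{2(1-2ca/3)}.$$
Apply the Donsker–Varadhan inequality, divide by $a$, and optimize (Boucheron et al., 2013, Chapters 2 and 4). ∎

**Lemma 10 (Ridge identities).** In the Gaussian linear model, let $\theta\sim\mathcal N(0,I/\lambda)$ be independent of $X$. Put
$$H=X^TX+\lambda I,\quad\hat\theta=H^{-1}X^T\mathbf y,\quad r=\mathbf y-X\hat\theta,\quad\mu_i=x_i^TH^{-1}x_i.$$
Then:

1. $\theta\mid Z\sim\mathcal N(\hat\theta,H^{-1})$.
2. $r\mid X\sim\mathcal N(0,I-XH^{-1}X^T)$, and $\mathbb E[\|X^Tr\|^2\mid X]\le\lambda d$.
3. $\hat\theta-\hat\theta_{-i}=H^{-1}x_ir_i/(1-\mu_i)$.
4. The residual $y_i-x_i^T\hat\theta_{-i}$ equals $r_i/(1-\mu_i)$. Given $(Z_{-i},x_i)$, its law is $\mathcal N(0,1/(1-\mu_i))$.

*Proof.* Part 1 is Gaussian conjugacy. For part 2, the covariance of $\mathbf y$ given $X$ is $I+XX^T/\lambda=(I-XH^{-1}X^T)^{-1}$, and $X^T(I-XH^{-1}X^T)X\preceq\lambda I$. The identities in parts 3 and 4 follow from the Sherman–Morrison formula. The conditional law follows from part 1 applied to $Z_{-i}$, since $1+x_i^T(H-x_ix_i^T)^{-1}x_i=1/(1-\mu_i)$. ∎
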